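# Tight Query Bounds for Automata Learning with an Inductive Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the IdMAT framework of Stan, Pommellet and Jacquot, a learner seeks any regular language in a *target class*, helped by a teacher that may answer "don't know" or return implications between words. Their algorithm $L^{\mathrm{IndA}}$ needs at most $n-1$ refinements when some target has $n$ states, but comes with no bound on its queries and need not return a smallest target. We strengthen this theorem and determine the query complexity of the framework over any fixed alphabet of $k\ge2$ letters.

1. A randomized learner returns a smallest target after $\lceil\log_2 n\rceil$ refinements and $O(n\log n)$ expected validity queries. When $n$ is known, the optimal expected number is $(k-1)n\ln n+O(n)$.
2. A deterministic variant of $L^{\mathrm{IndA}}$ returns a smallest target within $n-1$ refinements. Up to a polynomial factor, its worst-case number of validity queries is the Stirling number $\left\{{kn\atop n}\right\}$, and this is optimal.
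3. If membership queries are counted too, this Stirling number is also optimal for randomized learners, even on regular model checking instances of polynomial size.

**Keywords:** Active Learning · Query Complexity · Inductive Invariants · Regular Model Checking

## 1 Introduction

*Regular model checking* (RMC) can prove a parameterized system safe by exhibiting a regular *inductive invariant*: a set of configurations that contains the initial ones, avoids the bad ones, and is closed under transitions. Invariants are seldom unique. Unlike Angluin's teacher [1], a teacher for this problem therefore cannot classify every word. When a transition leaves a hypothesis, it may be unable to say which endpoint is wrong.

*Example 1.* A $t$-bit counter starts at $0$ and is repeatedly incremented, except that the step from $z-1$ to $z$ is missing for an unknown $z$. The largest value is bad. The invariant "the value is below $z$" has at most $t+2$ states. If the learner proposes "below $y$" and is only shown the transition from $y-1$ to $y$, it rules out a single value of $z$.

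Stan, Pommellet and Jacquot [15] formalize such teachers as IdMAT and design the SAT-based learner $L^{\mathrm{IndA}}$. Their main theorem [15, Thm. 4] states that if some target has index $n$, then $L^{\mathrm{IndA}}$ stops within $n-1$ UNSAT core refinements. It does not bound the number of hypotheses tried between two refinements. As the set of prefixes may grow exponentially, counting the possible hypotheses gives only a doubly exponential estimate.

**Our contributions.** Under the same assumption, we give two learners that return a smallest target. The randomized learner $L^{\mathrm{IndR}}$ needs logarithmically many refinements and $O(n\log n)$ expected validity queries (Sec. 3). The deterministic learner $L^{\mathrm{IndD}}$ keeps the core-based loop of $L^{\mathrm{IndA}}$ and its $n-1$ bound (Sec. 4). We then prove matching lower bounds for arbitrary learners (Sec. 5).

Write $\Lambda_n=\left\{{kn\atop n}\right\}=n^{(k-1)n}2^{O(n)}$. Given that some target has index at most $n$, the optimal worst-case costs are:

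| | Deterministic | Randomized (expected) |
|---|---|---|
| Validity queries | $\Lambda_n\, n^{\pm O(1)}$ | $(k-1)n\ln n+O(n)$ |
| All queries | $\Lambda_n\, n^{\pm O(1)}$ | $\Lambda_n\, n^{\pm O(1)}$ |

The main technical step shows that the situation of Example 1 is widespread: an inverse polynomial fraction of *all* transition structures with at most $n$ states can act as distinct thresholds on one counter. The longer proofs are in the appendices.

### 1.1 Related Work

Grinchtein et al. [9] and Neider and Jansen [14] learn smallest invariants with SAT solvers, and Moeller et al. [13] learn smallest separators. For separation, the recent algorithm of Laumen et al. [11, Thm. 1] has a bound of $2^{(k-1+o(1))n\log n}$ validity queries, obtained by counting automata. Our randomized bound is exponentially smaller and also covers inductive counterexamples.

Chen et al. [5] apply $L^*$ to RMC, with guarantees that require the reachable set to be regular. When all counterexamples are labelled words, the halving algorithm [12] needs $O(n\log n)$ queries, using very large hypotheses. Theorem 3 shows that it has no deterministic counterpart under IdMAT.

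Implication counterexamples are the subject of ICE learning [8]. The closest lower bounds are those of Feldman et al. [6], who prove that black-box inference of propositional CNF invariants takes exponentially many queries. Ours concern automata, hold against a teacher that decides reachability, and are tight up to a polynomial factor.

We reuse several known ideas:

- The harmonic bound of Sec. 3 is the random-order argument used, for instance, by Chan [4].
- Sec. 4 combines a Houdini-style fixpoint [7] with the progress argument of [15, Lemma 1].
- The link between automata and Stirling numbers is explained by Bassino and Nicaud [3]. Minimality of random automata, which Lemma 2 parallels, is studied in [2].
- The term *ladder* comes from model theory [10], and the token moves of Sec. 5.2 come from the running example of [15].

## 2 Preliminaries

### 2.1 Regular languages

We fix an ordered alphabet $\Sigma$ of size $k\ge2$ containing letters $\mathtt a<\mathtt b$. Implicit constants depend only on $k$. All DFAs are complete. The *index* of a language $T$ is that of its Myhill–Nerode congruence $\equiv_T$. We write $\mathrm{Har}(N)=\sum_{i=1}^N1/i$.

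A *skeleton* is a DFA whose states are all accessible and whose final states are left unspecified. The Stirling number $\left\{{M\atop j}\right\}$ counts the partitions of $M$ elements into $j$ non-empty blocks.

**Property 1 (Appendix A).** For all $n\ge1$:

1. $n^{(k-1)n}\le\Lambda_n\le e^nn^{(k-1)n}$;
2. $2\Lambda_n\le\Lambda_{n+1}\le n4^k(2n)^k\Lambda_n$;
3. up to isomorphism, at most $4n\Lambda_n$ skeletons have at most $n$ states.

### 2.2 The IdMAT framework

A teacher for a class $\mathcal T\subseteq2^{\Sigma^*}$ of *targets* is a pair of functions [15].

- A *membership query* (MQ) $\mathtt{MEM}(w,A)$ takes a word and a finite set of hint words. It may return $1$ only if all targets contain $w$, and $0$ only if none does. Any other answer is a set of pairs $(u,v)\in(A\times\{w\})\cup(\{w\}\times A)$ such that every target containing $u$ contains $v$. We abbreviate $\mathtt{MEM}(w,\emptyset)$ to $\mathtt{MEM}(w)$.
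- A *validity query* (VQ) $\mathtt{VAL}(H)$ takes a regular language and returns $1$ exactly when $H\in\mathcal T$. Otherwise it returns a counterexample. A *simple* counterexample is a word $w$ such that $\mathtt{MEM}(w)\in\{0,1\}$ disagrees with $H$. An *inductive* counterexample is a pair $(u,v)\in\mathtt{MEM}(u,\{v\})$ with $u\in H$ and $v\notin H$.

A learner must obtain the answer $1$ to some VQ, with probability one if it is randomized. The two functions are fixed before the learner tosses its coins.

### 2.3 Regular model checking

A *regular transition system* (RTS) consists of regular sets $S_0$ and $S_b$ of initial and bad words, and a length-preserving relation $\hookrightarrow$ recognized by an automaton over $\Sigma\times\Sigma$. Its targets are its inductive invariants. For a safe RTS we use the *RMC teacher* of [15], choosing least counterexamples.

Its answer $\mathtt{MEM}(w,A)$ is $1$ on $\mathrm{Post}^*(S_0)$ and $0$ on $\mathrm{Pre}^*(S_b)$. Elsewhere it lists all pairs $u\hookrightarrow^*v$ between $w$ and $A$.

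Its answer $\mathtt{VAL}(H)$ is the least word of $(S_0\setminus H)\cup(S_b\cap H)$, if there is one. Failing that, the teacher takes the least transition $u\hookrightarrow v$ leaving $H$. It returns $v$ if $\mathtt{MEM}(v)=1$, returns $u$ if $\mathtt{MEM}(u)=0$, and returns $(u,v)$ otherwise. If no transition leaves $H$, it returns $1$. Words and transitions are ordered by length, then lexicographically.

## 3 The $L^{\mathrm{IndR}}$ Randomized Learning Algorithm

### 3.1 Data structures

The *table of depth $\ell$* records $\mathtt{MEM}(u)$ and $\mathtt{MEM}(u,\{v\})$ for all words $u,v$ of length at most $\ell$. A language is *consistent* with it if it satisfies every recorded label and implication.

Targets are consistent at every depth. By the definition of $\mathtt{VAL}$, every regular non-target $H$ is inconsistent at some depth. We call the least such depth its *defect*.

### 3.2 Outlining the learning loop

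Intuitively, a random wrong candidate has at least as large a defect as half of the other wrong candidates, on average. Deepening the table until it is refuted removes all of them at the price of one VQ.

```
Algorithm 1: the learner L^IndR.
r ← 1; ℓ ← 0; best ← none
loop
    V ← languages of index ≤ r consistent with the table of depth ℓ
    if V is empty then
        if best ≠ none then return best
        r ← 2r                                   ▷ Refinement.
    else
        draw H uniformly from V
        if VAL(H) = 1 then best ← H; r ← index(H) − 1
        else increase ℓ until H is inconsistent
```

As in $L^{\mathrm{IndA}}$, a *refinement* enlarges the search space after its constraints become unsatisfiable. Here it doubles a size bound and needs no core.

### 3.3 Termination and correctness

**Theorem 1.** *Let $n$ be the least index of a regular target. Without knowing $n$, $L^{\mathrm{IndR}}$ always terminates after $\lceil\log_2n\rceil$ refinements and returns a target of index $n$. Its hypotheses have fewer than $2n$ states, and it asks $O(n\log n)$ VQs in expectation.*

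*If it is started with any bound $r\ge n$, it finds a target after at most $(k-1)r\ln r+O(r)$ VQs in expectation.*

*Proof.* The refinements divide a run into *phases*. Within a phase, each VQ strictly shrinks the finite set $V$. If $r<n$, no candidate is a target, so $V$ eventually empties. While $r\ge n$, the set $V$ contains a target of index $n$.

The last phase therefore starts with $r=2^{\lceil\log_2n\rceil}<2n$. It ends only after a target of index $n$ has been accepted. Accepted hypotheses have decreasing indices, so there are at most $n$ of them.

Suppose $V$ contains $w$ non-targets. We show by induction on $|V|$ that the expected number of further rejections in the phase is at most $\mathrm{Har}(w)$. Drawing a target shrinks $V$ and does not increase $w$. Conditioned on drawing a non-target, the draw is uniform among the $w$ non-targets. Sort them by decreasing defect. Drawing the $i$-th leaves at most $i-1$ of them, so the conditional expectation is at most
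$$1+\frac1w\sum_{i=1}^{w}\mathrm{Har}(i-1)=\mathrm{Har}(w).$$

By Property 1, a phase starting with bound $r$ has $w\le2^r\cdot4r\Lambda_r$. Hence $\mathrm{Har}(w)\le(k-1)r\ln r+O(r)$, which proves the last claim. Summing over the powers of two below $2n$ gives $O(n\log n)$. ∎

The learner asks $O(k^{2\ell})$ MQs, where the final depth $\ell$ is at most the length of the longest counterexample word. Theorem 3 shows that no learner can keep the total number of queries polynomial.

## 4 The $L^{\mathrm{IndD}}$ Deterministic Learning Algorithm

### 4.1 Choosing the final states

To *saturate* a skeleton, start with the set of final states $F=\emptyset$ and repeatedly submit the resulting DFA. If the counterexample is a word $v$ with $\mathtt{MEM}(v)=1$, or a pair $(u,v)$, add the state reached by $v$ to $F$. If it is a word with answer $0$, the saturation *fails*.

**Property 2.** Saturating a skeleton with $j$ states takes at most $j+1$ VQs. It fails only if no choice of final states yields a target.

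*Proof.* Every query but the last adds a state to $F$. If some set $F^*$ yields a target, then $F\subseteq F^*$ holds throughout. Indeed, that target contains $v$, either because $\mathtt{MEM}(v)=1$ or because it contains $u$. So the hypothesis never accepts a word with answer $0$. ∎

### 4.2 Outlining the learning loop

$L^{\mathrm{IndA}}$ maintains prefixes $P$, suffixes $S$, and clauses $\mathcal C_{P,S}$, recalled in Appendix B. A model selects a *basis* $B\subseteq P$ through variables $b_p$, and transitions $\delta$ on $B$ through variables $e_{p,\sigma,q}$. It thus describes a skeleton. The clause $(\mathtt{clos}_{p,\sigma})$ says that if $p$ is in the basis, then it has a $\sigma$-successor.

We make three changes: we bound the basis, saturate each skeleton, and block the skeletons that fail.

```
Algorithm 2: the learner L^IndD.
P, S ← {ε}; r ← 1; K ← ∅
loop
    while C(P,S) ∧ K ∧ "|B| ≤ r" has a model do
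        let (B, δ) be its skeleton
        if no isomorphic skeleton has been saturated then
            saturate it, and return the hypothesis if one is accepted
        add to K the clause  ⋁ { ¬e(p, σ, δ(p,σ)) : p ∈ B, σ ∈ Σ }
        optionally add finitely many suffixes to S
    P ← P ∪ { pσ : (clos p,σ) is in the UNSAT core }     ▷ Refinement.
    r ← r + 1
```

### 4.3 Termination and correctness

**Lemma 1 (Appendix B).** *For every target $T$, the set $P$ always contains a prefix-closed set of $r$ words that are pairwise inequivalent under $\equiv_T$.*

**Theorem 2.** *Let $n$ be the least index of a regular target. Whatever models and cores the solver chooses, $L^{\mathrm{IndD}}$ terminates after at most $n-1$ UNSAT core refinements and $4n(n+1)\Lambda_n$ VQs. It returns a target of index $n$.*

*Proof.* Each inner loop is finite, since every iteration blocks one of the finitely many skeletons over $P$. By Lemma 1, $r\le n$ throughout. This bounds both the number of refinements and the size of every hypothesis, including the output. Properties 1 and 2 bound the VQs. ∎

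Saturating all skeletons in order of size achieves the same VQ bound with no MQs. This gives the upper bound in the second row of the table of Sec. 1.

## 5 Matching Lower Bounds

**Theorem 3.** *There is a constant $d$ such that the following holds for all large $n$ and some $N\ge\Lambda_n/n^d$. Consider a learner that succeeds with the RMC teacher on every RTS having an invariant of index at most $n$.*

1. *If it is deterministic, it asks at least $N$ VQs on one such RTS.*
2. *It asks at least $\ln N\ge(k-1)n\ln n-d\ln n$ VQs in expectation on one such RTS.*
3. *It asks at least $N/2$ queries in expectation on one such RTS given by automata with at most $n^d$ states.*

The learner may know $n$, submit hypotheses of any size, and use any finite hint sets. Items 1 and 2 place no limit on its MQs.

### 5.1 Building long ladders

**Definition 1.** An *$n$-ladder* consists of a set $U=\{u_0<\dots<u_Y\}$ of words of equal length, listed lexicographically, and a set $Z\subseteq[1..Y]$ of *cuts*. For each $z\in Z$ there must be a language $T_z$ of index at most $n$ such that
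$$u_yv\in T_z\iff y<z\qquad\text{for all }y\in[0..Y]\text{ and }v\in\Sigma^*.$$

Example 1 gives $2^{n-2}-1$ cuts. To obtain almost one cut per skeleton, we make an automaton compare its input with a description of its own transitions.

**Definition 2.** An *$(m,c)$-maze* has states $Q=[1..m]$, transitions $\delta:Q\times\Sigma\to Q$, not necessarily distinct *entries* $\iota_1,\dots,\iota_c\in Q$, and edge labels $\lambda:Q\times\Sigma\to[0..c]$. We write $q\cdot w$ for the state reached from $q$ by $w$. For $w\ne\varepsilon$, we write $\lambda(q,w)$ for the label of the last edge of this path. We require:

- **(M1)** Every edge labelled $j\ge1$ leads to $\iota_j$.
- **(M2)** From every state, the path of $\mathtt a^m$ has a non-zero label.
- **(M3)** Every state is at distance at most $D=\lceil c\ln m\rceil$ from some entry.
- **(M4)** For $p\ne q$, some non-empty $w\in W=\mathtt a^{\le m}\mathtt b^{\le m}\mathtt a^{\le m}$ satisfies $\lambda(p,w)\ne\lambda(q,w)$.

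Intuitively, (M3) and (M4) allow polynomially many tests to identify a maze. By (M1) and (M2), constantly many extra states can run these tests one after another.

**Lemma 2 (Appendix C.1).** *For some constant $c$ and all large $m$, there are at least $\Lambda_m/2$ pairwise non-isomorphic $(m,c)$-mazes.*

**Lemma 3 (Appendix C.2).** *For all large $n$, there is an $n$-ladder with at least $\Lambda_n/n^{O(1)}$ cuts whose set $U$ is accepted by a DFA with $n^{O(1)}$ states.*

### 5.2 Hiding a ladder in a transition system

*Example 2.* In Example 1, the RMC teacher lets the learner find $z$ by binary search, since MQs reveal which values are reachable.

To prevent this, we build a system in which no run climbs more than one level, yet every *regular* invariant behaves as though runs kept climbing.

Fix the ladder of Lemma 3 and let $N=|Z|$. Write
$$[y;i,j,h]=u_y\,\mathtt a^i\,\mathtt b\,\mathtt a^j\,\mathtt b\,\mathtt a^h,$$
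and call $y$ the *level* of this word. Given thresholds $\theta:[1..Y]\to\mathbb N\cup\{\infty\}$, the RTS $\mathcal R_\theta$ has:

- initial words $[0;0,j,0]$, and bad words $[Y;0,j,h]$ with $h\ge1$;
- *moves*, in both directions, between $[y;i,j+2,h]$ and $[y;i+1,j,h+1]$;
- for each $y\ge1$, a *gate* made of the transitions $[y-1;0,j,h]\hookrightarrow[y;0,j+h,0]$ with $h\ge1$, restricted to words of length at least $\theta(y)$.

Gate $y$ is *closed* if $\theta(y)=\infty$. If a gate $z\in Z$ is closed, then $T_z$ is an invariant.

**Lemma 4 (Appendix D.1).**

1. *The sets $\mathrm{Post}^*(S_0)$ and $\mathrm{Pre}^*(S_b)$ are disjoint and independent of $\theta$. For each $w$, there is a gate $y$ such that $\mathtt{MEM}(w,\cdot)$ depends on $\theta$ only through whether $\theta(y)\le|w|$.*
2. *For every regular invariant $H$ of $\mathcal R_\theta$, there is a closed gate such that giving it any finite threshold makes $H$ non-inductive.*
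3. *If one gate is closed and all other thresholds are $0$, then $\mathcal R_\theta$ is given by automata with $n^{O(1)}$ states.*

Theorem 3 is derived in Appendix D.2. For item 3, each query inspects at most one gate, and the learner must find the closed one. For items 1 and 2, we open the gates one at a time, at lengths that the learner has not yet examined.

## 6 Conclusion and Further Developments

We replaced the refinement bound of [15] with tight query bounds, attained by learners that return a smallest target. Under IdMAT, randomization saves exponentially many validity queries. For the total number of queries, no learner improves on saturating every skeleton by more than a polynomial factor.

These are worst-case bounds on queries, and we make no claim about practical running time. The degree of the polynomial factor remains open, as does the best leading constant in Theorem 1 when $n$ is unknown.

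## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. 75(2) (1987)
2. Bassino, F., David, J., Sportiello, A.: Asymptotic enumeration of minimal automata. STACS (2012)
3. Bassino, F., Nicaud, C.: Accessible and deterministic automata: enumeration and Boltzmann samplers. DMTCS Proc. AG (2006)
4. Chan, T.M.: Geometric applications of a randomized optimization technique. Discrete Comput. Geom. 22 (1999)
5. Chen, Y.-F., Hong, C.-D., Lin, A.W., Rümmer, P.: Learning to prove safety over parameterised concurrent systems. FMCAD (2017)
6. Feldman, Y.M.Y., Immerman, N., Sagiv, M., Shoham, S.: Complexity and information in invariant inference. POPL (2020)
7. Flanagan, C., Leino, K.R.M.: Houdini, an annotation assistant for ESC/Java. FME (2001)
8. Garg, P., Löding, C., Madhusudan, P., Neider, D.: ICE: a robust framework for learning invariants. CAV (2014)
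9. Grinchtein, O., Leucker, M., Piterman, N.: Inferring network invariants automatically. IJCAR (2006)
10. Hodges, W.: Model Theory. Cambridge University Press (1993)
11. Laumen, J., Snel, L., Vaandrager, F.: An $L^\#$ based algorithm for active learning of minimal separating automata. arXiv:2605.15294 (2026)
12. Littlestone, N.: Learning quickly when irrelevant attributes abound. Mach. Learn. 2 (1988)
13. Moeller, M., Wiener, T., Solko-Breslin, A., Koch, C., Foster, N., Silva, A.: Automata learning with an incomplete teacher. ECOOP (2023)
14. Neider, D., Jansen, N.: Regular model checking using solver technologies and automata learning. NFM (2013)
15. Stan, D., Pommellet, A., Jacquot, J.: Automata learning with an incomplete but inductive teacher. arXiv:2602.21073 (2026)
16. Stanley, R.P.: Enumerative Combinatorics, vol. 1, 2nd edn., Sec. 1.3. Cambridge University Press (2012)

## A Proof of Property 1

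We first note that
$$\left\{{M+1\atop j}\right\}\le2j\left\{{M\atop j}\right\}\quad\text{if }M+1\ge2j.\tag{1}$$
Indeed, a partition into $j$ blocks has at most $j$ singletons. By symmetry, the last element is a singleton in at most half of the partitions. The remaining partitions number $j\left\{{M\atop j}\right\}$.

*Item 1.* For the lower bound, put the first $n$ elements in distinct blocks and the others anywhere. For the upper bound, use $\Lambda_n\le n^{kn}/n!$.

*Item 2.* For the lower bound, open a new block with one new element and put the other $k-1$ new elements anywhere.

For the upper bound, take a partition of $k(n+1)$ elements into $n+1$ blocks and merge its two smallest blocks. Together they have at most $2k$ elements, so each result has at most $n4^k$ preimages. Then apply (1) $k$ times.

*Item 3.* A skeleton with $j$ states has no non-trivial automorphism. Its $j!$ numberings give distinct surjections from the $kj$ edges and the initial arrow onto $[1..j]$. There are thus at most $\left\{{kj+1\atop j}\right\}\le2j\Lambda_j$ such skeletons. Sum over $j\le n$ using item 2. ∎

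## B Proof of Lemma 1

Let $\nu(w)$ be $\mathtt{MEM}(w)$ when that answer is $0$ or $1$, and a variable $x_w$ otherwise. With $p,q\in P$, $\sigma\in\Sigma$ and $s\in S$, the clauses $\mathcal C_{P,S}$ of [15] express:

- $b_\varepsilon$, and $b_{p\sigma}\to b_p\wedge e_{p,\sigma,p\sigma}$ for $p\sigma\in P$;
- $e_{p,\sigma,q}\to b_q$, and $e_{p,\sigma,q}$ holds for at most one $q$;
- $b_{p\sigma}\wedge b_q\to\neg e_{p,\sigma,q}$ for $p\sigma\in P$ and $q<p\sigma$;
- $e_{p,\sigma,q}\to(\nu(p\sigma s)\leftrightarrow\nu(qs))$;
- $x_u\to x_v$ for each recorded inductive pair $(u,v)$;
- $(\mathtt{clos}_{p,\sigma})$: $b_p\to\bigvee_qe_{p,\sigma,q}$.

We argue by induction on $r$, starting from $\{\varepsilon\}$. Let $B$ be a suitable set of size $r$ just before a refinement. Consider the valuation in which $b_p$ means $p\in B$, $x_w$ means $w\in T$, and $e_{p,\sigma,q}$ means that $p,q\in B$ and $p\sigma\equiv_Tq$. It satisfies the first five families and the cardinality constraint.

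It also satisfies $K$. Otherwise some blocked skeleton $(B',\delta)$ has $\delta(p,\sigma)\equiv_Tp\sigma$ for all $p\in B'$ and $\sigma\in\Sigma$. By induction on length, every word is then $\equiv_T$-equivalent to the state it reaches. The final states $B'\cap T$ therefore yield $T$, contradicting Property 2.

The core is unsatisfiable, so it contains a clause falsified by this valuation. That clause must be some $(\mathtt{clos}_{p,\sigma})$ with $p\in B$ and $p\sigma$ equivalent to no word of $B$. After the refinement, $B\cup\{p\sigma\}\subseteq P$ is a suitable set of size $r+1$. ∎

## C Mazes and Ladders

### C.1 Proof of Lemma 2

Draw $\delta$ uniformly from the $m!\,\Lambda_m$ surjections $Q\times\Sigma\to Q$. We show that with probability at least $1/2$ it can be turned, injectively, into a maze.

**Step 0: revealing edges.** Condition on the targets of some edges, leaving $M\ge m/2$ edges unrevealed. For any unrevealed edge $e$ and any state $q$,
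$$\Pr[\delta(e)=q]\le\frac1m+\frac1M\le\frac3m.\tag{2}$$
Indeed, given that the other edges cover $Q$, the target of $e$ is uniform. If they do not cover $Q$ and $\delta(e)=q$, then $e$ is the only edge entering $q$. The latter events are disjoint and equally likely for the $M$ unrevealed edges.

**Step 1: short paths.** Call $1,\dots,16$ the *roots*. Call a transition function *shallow* if every state either is within distance $C\ln m$ from a root, or is reachable from at most $C\ln m$ states. For a suitable constant $C$, we prove:

- **(i)** $\delta$ is shallow with probability $1-O(m^{-2})$.
- **(ii)** With probability at least $9/10$, all states are reachable from a set $R$ of $O(1)$ states that includes the roots.

Run a breadth-first search from the roots until $t_0=\lfloor m/(200k)\rfloor$ states have been processed. Processing a state reveals its $k$ edges. Let $d_t$ be the number of states discovered after $t$ have been processed. Abort as soon as $d_t<3t/2+1$. Until then, the queue is non-empty.

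Suppose the search aborts at time $t$, and put $s=kt$. Since $d_t\ge16$, we have $s\ge22$. At least $16+s-d_t\ge s/4$ of the $s$ revealed edges hit an already discovered state. By (2), each does so with conditional probability at most $3(16+s)/m\le6s/m$. The probability of aborting is therefore at most
$$\sum_{22\le s\le m/200}2^s(6s/m)^{s/4}=\sum_{22\le s\le m/200}(96s/m)^{s/4}=O(m^{-2}),$$
as is seen by splitting the sum at $s=\sqrt m$.

Assume the search does not abort. For $j\le t_0$, the $j$-th discovered state is a root or has a parent of rank at most $\lceil2(j-1)/3\rceil\le2j/3$. All discovered states are thus within distance $1+\log_{3/2}m$ from the roots. Moreover, at least $t_0/2$ discovered states are unprocessed. Call their outgoing edges *frontier edges*.

Condition on the search and on the number of unrevealed edges entering each state. Give each state that many *slots*. The rest of $\delta$ is then generated by a uniform matching between slots and unrevealed edges.

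Search backwards from an undiscovered state $q$. At each step, pick an unexamined slot of $q$ or of an ancestor found so far, and reveal its edge. Stop upon revealing a frontier edge, or when no such slot remains. Until then, all ancestors found are undiscovered states, so their slots account for all their incoming edges.

Each step reveals a frontier edge with probability at least $t_0/(2m)=\Omega(1)$. Except with probability $m^{-3}$, the backward search thus stops within $O(\log m)$ steps. It has then found either a short path from a discovered state to $q$, or all ancestors of $q$. A union bound over $q$ proves (i).

For (ii), let $R$ consist of the roots and the states of all source strongly connected components that contain no root. Every state is reachable from $R$.

Such a component contains no discovered state. By surjectivity, each of its states $q$ lies on a cycle. So the backward search from $q$ reveals one of the $k$ edges leaving $q$ before any frontier edge. By symmetry, this has probability at most $k/(kt_0/2)=2/t_0$. The conditional expectation of $|R|$ is therefore at most $16+2m/t_0=O(1)$, and Markov's inequality gives (ii).

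**Step 2: merging the $\mathtt a$-cycles.** We use Foata's fundamental transformation [16]. Write each $\mathtt a$-cycle starting from its least state. Concatenate the cycles in decreasing order of these least states, obtaining a list $q_1,\dots,q_t$. Let $\delta'$ agree with $\delta$, except that $\mathtt a$ now acts on these states as the single cycle $(q_1\,\cdots\,q_t)$. Put $\iota_1=q_1$.

The old cycles begin at the left-to-right minima of the list, so $\delta\mapsto(\delta',\iota_1)$ is injective. The in-degree of each state under each letter is unchanged, so $\delta'$ is surjective. Each surjection arises as $\delta'$ at most $m$ times. By (i), $\delta'$ is therefore shallow with probability $1-O(1/m)$.

The endpoints of every edge of $\delta$ are still joined by a path in $\delta'$, so $R$ still reaches all states. If $\delta'$ is shallow, every state is then within distance $C\ln m$ from $R$. We make the states of $R$ entries, which gives (M3) once $c\ge C$. From now on, paths are taken in $\delta'$.

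**Step 3: colours.** Give the edge $(q_t,\mathtt a)$ the label $1$, which ensures (M2). The other $\mathtt a$-edges form a tree directed towards $q_t$.

While the remaining tree has a node with at least $m/13$ proper descendants, take a deepest such node $v$. The subtree of each child of $v$ has fewer than $m/13+1$ nodes. Choose children until their subtrees total at least $m/13$ nodes. This total is below $2m/13+1$. Give the $\mathtt a$-edges of these children one new label, whose entry is $v$, and remove their subtrees from the tree. There are at most $13$ rounds. All remaining edges are labelled $0$.

The *colour* of a state is the first non-zero label on its $\mathtt a$-path. For large $m$, each colour class has at most $m/6$ states. We break ties by a fixed rule, so that colours depend only on the $\mathtt a$-edges of $\delta$.

**Step 4: distinguishing states.** Distinct states $p,q$ are *siblings* if $p\cdot\mathtt a=q\cdot\mathtt a$. The number of sibling pairs is the same for $\delta$ and $\delta'$, and by (2) its expectation is at most $3m/2$. A sibling pair is *bad* if $p\cdot\mathtt b^j$ and $q\cdot\mathtt b^j$ have the same colour for all $j\le m$.

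Condition on the $\mathtt a$-edges and fix a sibling pair. In round $j=1,\dots,\lfloor m/4\rfloor$, reveal $p\cdot\mathtt b^j$ and $q\cdot\mathtt b^j$. Stop if their colours differ, or if some state has now appeared twice on the two paths together. At least $m/2$ edges stay unrevealed, so (2) applies.

Given that round $j$ is reached, the colours agree with probability at most $1/2$, and a repetition occurs with probability at most $3(4j+1)/m$. The pair is therefore bad with probability at most
$$2^{-\lfloor m/4\rfloor}+\sum_{j\ge1}2^{-(j-1)}\,\frac{15j}m=O(1/m).$$
By Markov's inequality, with probability at least $9/10$ there are $O(1)$ bad pairs.

Choose one state from each bad pair. Give the $\mathtt a$-edge of each chosen state its own new label, whose entry is the target of that edge. Edges that had different labels still do, and (M1) and (M2) hold.

We check (M4). Let $p\ne q$, and suppose that no $\mathtt a^i$ with $1\le i\le m$ distinguishes them. By (M2) and (M1), their $\mathtt a$-paths reach the same state at the same time within $m$ steps. Hence $p\cdot\mathtt a^i$ and $q\cdot\mathtt a^i$ are siblings for some $i<m$.

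This pair is not bad, since $\mathtt a^{i+1}$ would otherwise distinguish $p$ and $q$. So $p\cdot\mathtt a^i\mathtt b^j$ and $q\cdot\mathtt a^i\mathtt b^j$ have different colours for some $j\le m$. Some word $\mathtt a^i\mathtt b^j\mathtt a^h$ with $1\le h\le m$ then distinguishes $p$ and $q$ under the labels of Step 3, and hence under the final labels.

**Step 5: counting.** All these events hold together with probability at least $4/5-O(1/m)\ge1/2$. Choose a constant $c\ge C$ bounding the number of entries, and repeat entries to have exactly $c$. By the injectivity of Step 2, we obtain at least $m!\,\Lambda_m/2$ distinct mazes. An isomorphism is a renumbering of the states, so each class contains at most $m!$ of them. ∎

### C.2 Proof of Lemma 3

**Transcripts.** Let $X=\Sigma^{\le D+1}W$. This set is closed under taking factors and has $m^{O(1)}$ elements. A *test* is a pair $(i,x)$ with $i\in[1..c]$ and $x\in X\setminus\{\varepsilon\}$. We order tests by $i$, then by the dictionary order on $x$. Each test is thus immediately followed by its extensions $(i,xx')$.

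A *transcript* is built as follows. Start at the first test, and assign the current test an *outcome* $o\in[0..c]$. If $o=0$, go to the next test. Otherwise skip all extensions of the current test. Stop when no test remains.

The transcript $\gamma_M$ of a maze $M$ uses the outcomes $\lambda(\iota_i,x)$. It visits exactly the *clean* tests, namely those whose path has label $0$ on every edge except possibly the last.

**The transcript determines the maze.** First, $\gamma_M$ determines $\lambda(\iota_i,x)$ for every test, by induction on $|x|$. If the test is not clean, write $x=x'x''$, where $x'$ is the shortest prefix with a non-zero outcome $j$. Then $\lambda(\iota_i,x)=\lambda(\iota_j,x'')$ by (M1).

Next, let $x,x'\in\Sigma^{\le D+1}$. By (M4), $\iota_i\cdot x=\iota_j\cdot x'$ holds exactly when $\lambda(\iota_i,xw)=\lambda(\iota_j,x'w)$ for all non-empty $w\in W$. By (M3), these equalities and outcomes determine the states, entries, transitions and labels up to isomorphism.

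**The words.** For $j\in[0..c]$, let $\langle j\rangle=\mathtt a^{c-j}\mathtt b^j$. These codes have equal length and increase lexicographically with $j$. Encode a test $(i,x)$ with outcome $o$ by the *block*
$$\langle i\rangle\;x\;\mathtt b\,\mathtt a^{m+1}\;\mathtt b\,\langle o\rangle.$$
Encode a transcript by its blocks followed by $\langle0\rangle$, padded with $\mathtt a$'s to the length of the longest encoding. Let $U$ be the set of all encodings.

Two distinct transcripts first differ in the outcome of one and the same test, and that outcome decides their order in $U$. A DFA for $U$ needs only the current test, the part of the current block read so far, and a length counter. It has $m^{O(1)}$ states.

**The automata.** Given $M$, build a DFA $\mathcal A_M$ from $Q$ by adding an initial state called the *hub*, states $f_1,\dots,f_c$ and $g_0,\dots,g_c$, and two sinks $\top$ and $\bot$. Only $\top$ is final.

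- Edges labelled $0$ are kept. Edges labelled $j\ge1$ are redirected to $f_j$.
- State $f_j$ goes to $g_j$ on $\mathtt b$ and to $g_0$ on $\mathtt a$. Every $g_j$ loops on $\mathtt a$.
- From the hub, $\langle0\rangle$ leads to $\bot$, and $\langle i\rangle$ leads to $\iota_i$ for $i\ge1$.
- From $g_j$, the word $\mathtt b\langle o\rangle$ leads to $\top$ if $o<j$, to the hub if $o=j$, and to $\bot$ if $o>j$.

The last two rules are implemented by prefix trees. All unspecified transitions lead to $\bot$. The DFA has $m+c'$ states for a constant $c'$.

For a clean test with $\lambda(\iota_i,x)=j$, the word $\langle i\rangle x\,\mathtt b\,\mathtt a^{m+1}$ leads from the hub to $g_j$. Indeed, if $j\ge1$, then $x$ ends in $f_j$ and the next letter leads to $g_j$. If $j=0$, then $x\mathtt b$ ends in $Q$ or in some $f_{j'}$, and (M2) shows that $\mathtt a^{m+1}$ leads on to $g_0$.

Thus $\mathcal A_M$ returns to the hub after each block, as long as its input agrees with $\gamma_M$. At the first disagreement, it enters $\top$ if the input outcome is smaller, and $\bot$ if it is larger. If there is no disagreement, $\langle0\rangle$ leads to $\bot$. Hence, if $u_z$ encodes $\gamma_M$, then $\mathcal A_M$ accepts $u_yv$ exactly when $y<z$.

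Take $m=n-c'$. Discarding $z=0$, Lemma 2 gives at least $\Lambda_m/2-1$ cuts. By Property 1, this is at least $\Lambda_n/n^{O(1)}$. ∎

## D Lower Bounds for the RMC Teacher

### D.1 Proof of Lemma 4

*Item 1.* Moves preserve the level and the difference $h-i$. Gate $y$ leads from level $y-1$ with $h>i$ to level $y$ with $h=i$. Hence $\mathrm{Post}^*(S_0)$ consists of the words of level $0$ with $h=i$, and $\mathrm{Pre}^*(S_b)$ of the words of level $Y$ with $h>i$.

For $y\ge1$, group the words of level $y-1$ with $h>i$ together with the words of level $y$ with $h=i$. No transition enters or leaves this group, and only gate $y$ acts inside it. Words outside these groups are connected to no gate. Since transitions preserve length, the claim follows.

*Item 2.* There are infinitely many $\omega\ge1$ such that $\mathtt a^\omega$ and $\mathtt a^{2\omega}$ act identically on the states of a DFA for $H$. Take one that exceeds all finite thresholds. Using moves, then the choice of $\omega$, then moves again,
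$$[y;0,4\omega,0]\in H\Rightarrow[y;\omega,2\omega,\omega]\in H\Rightarrow[y;\omega,\omega,2\omega]\in H\Rightarrow[y;0,3\omega,\omega]\in H.$$

The first word belongs to $H$ for $y=0$. It does not for $y=Y$, because the last word is then bad. So for some $y$, the language $H$ contains $[y-1;0,3\omega,\omega]$ but not $[y;0,4\omega,0]$. Gate $y$ must therefore be closed. Some $y$ occurs for infinitely many $\omega$, and this gate has the required property.

*Item 3.* Take the DFA for $U$ and delete its useless states. The words of $U$ have equal length, so two of them are consecutive exactly when the following holds. At their first difference, the second word takes the next available letter. From then on, the first word always takes the largest available letter and the second always takes the smallest.

An automaton on pairs of states checks this condition. Since $U$ is finite, its words have length $n^{O(1)}$, so excluding the pair of the closed gate costs a polynomial factor. The conditions on the token part need $O(1)$ states. ∎

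### D.2 Proof of Theorem 3

**Item 3.** Let $\mathcal R_*$ have all thresholds equal to $0$. For $z\in Z$, let $\mathcal R_z$ be obtained from it by closing gate $z$. By Lemma 4, $\mathcal R_*$ is safe but has no regular invariant. Each $\mathcal R_z$ has polynomial size and the invariant $T_z$.

Every query has the same answer in $\mathcal R_z$ as in $\mathcal R_*$ for all but at most one $z$. For MQs, this is Lemma 4.1. For VQs, the least violation in $\mathcal R_*$ remains the least violation in $\mathcal R_z$, unless it is a transition of gate $z$. By Lemma 4.1, it is also reported in the same form.

Fix the learner's coins and run it on $\mathcal R_*$, where no hypothesis is accepted. On $\mathcal R_z$, it cannot succeed before the first query of this run whose answer differs. These first queries are distinct for distinct $z$. The average cost over $z\in Z$ is therefore at least $(N+1)/2$. Averaging over the coins gives one $z$ with expected cost at least $N/2$.

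**Items 1 and 2.** Consider an ordering $z_1,\dots,z_N$ of $Z$ and integers $L_1,\dots,L_{N-1}$. For $0\le j<N$, let $\mathcal R^j$ have threshold $L_i$ at $z_i$ for $i\le j$, threshold $\infty$ at $z_i$ for $i>j$, and threshold $0$ outside $Z$. Each $\mathcal R^j$ has the invariant $T_{z_N}$.

Run the learner on each $\mathcal R^j$ with the same coins, up to its first accepted hypothesis $H_j$. Let $t_j\ge1$ be the number of VQs in that run. Let $y_j$ be the least closed gate that Lemma 4.2 provides for $H_j$. These objects depend only on the coins, on $z_1,\dots,z_j$, and on $L_1,\dots,L_j$.

Call $L_{j+1}$ *large* if it exceeds the length of every word queried or returned in run $j$. In that case, the new transitions change no answer given before $H_j$ is submitted. Indeed, MQs are unaffected by Lemma 4.1, and each earlier least violation remains least. Therefore
$$t_{j+1}\ge t_j,\qquad\text{and}\qquad t_{j+1}\ge t_j+1\ \text{ if }z_{j+1}=y_j.\tag{3}$$

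For a deterministic learner, successively choose $z_{j+1}=y_j$ and a large $L_{j+1}$. Then $t_{N-1}\ge N$, which proves item 1.

For a randomized learner, draw the ordering uniformly. Runs are almost surely finite. We can thus fix constants $L_1,L_2,\dots$ in turn, so that each fails to be large with probability at most $1/(2N^2)$ over the ordering and the coins.

Given the coins and $z_1,\dots,z_j$, the event $z_{j+1}=y_j$ has probability $1/(N-j)$. The variable $\Xi=1+|\{j\le N-2:z_{j+1}=y_j\}|$ therefore has expectation $\mathrm{Har}(N)$, and $\Xi\le N$. By (3), $t_{N-1}\ge\Xi$ except with probability at most $1/(2N)$. Hence
$$\mathbb E[t_{N-1}]\ge\mathrm{Har}(N)-\tfrac12>\ln N.$$
Some fixed ordering achieves this bound in expectation over the coins alone. Its system $\mathcal R^{N-1}$ proves item 2. ∎
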